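\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\title{Decomposition of Differential Games into Subgames of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns zero-sum differential games in which an evader seeks to delay entry into a union of $m$ targets. The evader controls the $r$'th derivative of its position in $\R^d$, up to a Lipschitz drift, by an input confined to a Euclidean ball. The opponent's dynamics do not depend on the evader, and each target leaves the evader a convex set of positions. Such a game need not decompose into its single-target subgames. We show that, on a bounded time interval, it always decomposes into subgames with a bounded number of targets, at the price of a constant factor in the evader's control bound. Neither the number nor the factor depends on $m$ or on the opponent. Subgames with $2^{rd}$ targets suffice, and with fewer targets no factor is valid for the whole class. As the size of the subgames grows, the best factor tends to exactly $\sqrt d$, for every $r$. In particular it tends to $1$ for pursuit on a line with inertia and nonlinear damping.
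\end{abstract}

\section{Introduction}

We ask how much of a differential game with many targets can be recovered from the subgames in which only a few targets are kept. The $a$-player (the evader) has position $x\in\R^d$ and state $\xi=(x,\dot x,\ldots,x^{(r-1)})\in\R^n$, where $n=rd$. The $b$-player, typically a team of pursuers, has state $\zeta\in\R^{n'}$, with $n'$ arbitrary. The dynamics are
\[
\left\{
\begin{array}{ll}
x^{(r)}(t)=f(\xi(t),\zeta(t),b(t))+a(t),\quad & |a(t)|\le\alpha,\\
\dot\zeta(t)=g(\zeta(t),b(t)), & b(t)\in B,
\end{array}
\right.
\]
in which $|.|$ is the Euclidean norm. Closed targets $\T_1,\ldots,\T_m\subset\R^d\times\R^{n'}$ are given. We impose two hypotheses.
\begin{itemize}
\item[(H1):] $B$ is a compact subset of a Euclidean space, and $f$ and $g$ are continuous. The function $g$ is Lipschitz in $\zeta$, uniformly in $b$, and $f$ is Lipschitz in $\xi$ with constant $L$.
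\item[(H2):] For each $j$ and $\zeta$, the set $\{x\,|\,(x,\zeta)\notin\T_j\}$ is convex.
\end{itemize}
Open loop policies are measurable functions $a(.)$, $b(.)$ obeying the control constraints. Closed loop policies for the evader are non-anticipative maps $\phi:b(.)\mapsto a(.)$, as in \cite{EK72}: if $b=b'$ a.e.\ on $[0,t]$, then $\phi(b)=\phi(b')$ a.e.\ on $[0,t]$. For $S\subset\{1,\ldots,m\}$, let $\tau_S\in[0,\infty]$ be the first time at which $(x,\zeta)$ lies in $\cup_{j\in S}\T_j$. Define, as functions of the initial state,
\[
u^\alpha_S:=\sup_{\phi}\,\inf_{b(.)}\,\tau_S,\qquad
u^\alpha:=u^\alpha_{\{1,\ldots,m\}},\qquad
\bar u^\alpha_k:=\min_{|S|\le k}u^\alpha_S .
\]
We call $\bar u^\alpha_k$ the lower envelope of order $k$. Clearly $u^\alpha\le\bar u^\alpha_k$. When the players have separate dynamics and each target involves one pursuer, $\bar u^\alpha_k$ is obtained from $O(m^k)$ games whose dimension does not grow with $m$.

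Festa and Vinter \cite{FV} gave criteria for the exact decomposition $u^\alpha=\bar u^\alpha_1$, by determining when a lower envelope of viscosity solutions is a viscosity solution. Both of their examples with several pursuers can be put in the above form. In one, all the pursuers are behind the evader and the game decomposes. In the other, two pursuers close in from opposite sides and it does not. The second example leaves a natural question open. Pursuers can gain by cooperating, but is there a limit to the number whose cooperation matters?

We answer this question by studying the inequality
\begin{equation}\label{main}
\min\{T,\ \bar u_k^{\alpha}\}\ \le\ u^{\gamma\alpha}.
\end{equation}
It says that, up to time $T$, an evader who can avoid any $k$ targets can avoid all of them once its control bound is multiplied by $\gamma$. We want $k$ and $\gamma$ to depend only on $d,r,L$ and $T$. It turns out that such a $\gamma$ exists if and only if $k\ge2^n$, and that the best $\gamma$ tends to $\sqrt d$ as $k\to\infty$. No regularity of the value functions is required.

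Other exact decompositions exploit a product structure of the dynamics \cite{CH18} or the temporal structure of the task \cite{HSH26}. Bounds on coalition size are known for reach-avoid games with simple motion \cite{Y22}, and Zhao and Ji \cite{ZJ26} derive them from Helly's theorem. In those games the outcome is decided by a static intersection of dominance regions. Here the objects to be combined are closed loop policies, which range over an infinite dimensional set.

The closest mathematical precedents are the finiteness principles of Whitney extension theory. We reduce (\ref{main}) to a selection problem of order $r$ on the tree of the opponent's histories. For $r=1$ this is a Lipschitz selection problem, and Fefferman and Shvartsman \cite{FS18} proved that $2^d$ constraints suffice, a number known to be optimal \cite{S02}. For a tree with one branch it is a smooth selection problem. The finiteness principle for that problem is due to Fefferman, Israel and Luli \cite{FIL16}, and Jiang, Luli and O'Neill \cite{JLO} showed that $2^n$ constraints suffice. These works do not identify the constant factor. Nor do they cover an evader with inertia ($r\ge2$) facing an opponent, which is our main concern.

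\section{Properties of the Lower Envelope of Order $k$}

\begin{theorem}\label{thm}
Take integers $d,r\ge1$ and numbers $L\ge0$, $T\in(0,\infty)$. Let $n=rd$. Call the pair $(k,\gamma)$ \emph{valid} if (\ref{main}) holds for every game satisfying (H1) and (H2), every $\alpha>0$ and every initial state.
\begin{itemize}
\item[(a):] There exists $\gamma=\gamma(d,r,L,T)$ such that $(2^n,\gamma)$ is valid.
\item[(b):] For each $\epsilon>0$ there exists $k=k(d,r,L,T,\epsilon)$ such that $(k,\sqrt d+\epsilon)$ is valid.
\item[(c):] If $k<2^n$, or if $\gamma<\sqrt d$, then $(k,\gamma)$ is not valid. Indeed there is a game with $f=0$, and an initial state, for which $\bar u^1_k=\infty$ and $u^\gamma<T$.
\end{itemize}
If $L=0$, the constants in (a) and (b) can be chosen independent of $T$, and then $\bar u^\alpha_k\le u^{\gamma\alpha}$.
\end{theorem}

\noindent{\bf Comments.}

(i): A valid pair brackets the value of the full game by quantities computed from small subgames:
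\[
\min\{T,\ \bar u_k^{\alpha/\gamma}\}\ \le\ u^\alpha\ \le\ \bar u_k^\alpha .
\]
The lower bound is a guarantee for the evader, which the lower envelope alone does not provide. The loss is measured in the control bound, and we make no claim about the ratio of the two sides. The proof of (b) gives no explicit value for $k$.

(ii): Hypothesis (H2) cannot be dropped. Cover $\R^d$ by $m$ closed sets, each containing a point near the origin that lies in no other, and make them targets at time $1$ only. An evader starting from rest at the origin avoids any $m-1$ of them, and no control avoids all.

(iii): It also matters that the targets constrain only the evader's position. Take $d=1$, $r=2$ and the requirements $x(1)>0$, $x(2)<0$ and $\dot x(1+i/m)>1$ for $0\le i\le m$. Any $k$ of them can be met from rest with an acceleration bound depending only on $k$. Meeting all of them requires acceleration at least $2m$.

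\medskip
Part (c) is proved in Section 4. For (a) and (b) we use the following notions.

\begin{definition}
A \emph{tree} is a finite union of copies of a half line $[t_0,\infty)$, called branches, any two of which are identified along a closed initial segment. Its points are \emph{nodes}. The root is $v_0$, the time of a node is $t(v)$, and $\dist(v,w)$ is the path distance.

A \emph{plan} is a function $x$ from the tree to $\R^d$, obtained by integrating a bounded measurable function $x^{(r)}$ along the branches $r$ times, from common initial data. Its \emph{cost} is $\|x\|:=\operatorname{ess\,sup}|x^{(r)}|$.

A \emph{constraint} is a requirement $x(v)\in K$, with $K\subset\R^d$ closed and convex. A \emph{problem} is a tree with finitely many constraints, and a \emph{solution} is a plan satisfying all of them. The problem is \emph{$k$-feasible} if every set of at most $k$ constraints is satisfied by a plan of cost at most $1$.
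\end{definition}

The jet $J_vx$ is the Taylor polynomial of $x$ at $v$ of degree $r-1$. It belongs to the $n$-dimensional space $V$ of $\R^d$-valued polynomials in $t$ of degree less than $r$. We call $J_{v_0}x$ the initial jet. On $V$ we use the norms
\[
|P|_{v,\delta}:=\max_{0\le i<r}\delta^{i-r}|P^{(i)}(t(v))|,\qquad |P|:=|P|_{v_0,1}.
\]
The letters $c,C$ denote positive constants depending only on $d$ and $r$. The definition and Taylor's formula give
\begin{eqnarray}
&(\delta/\delta')^r|P|_{v,\delta}\le|P|_{v,\delta'}\le(\delta/\delta')|P|_{v,\delta}&\quad\mbox{if }\delta\le\delta',\label{N1}\\
&|P|_{w,\delta}\le C|P|_{v,\delta},\qquad |J_vx-J_wx|_{v,\delta}\le C\|x\|&\quad\mbox{if }\dist(v,w)\le2\delta.\label{N2}
\end{eqnarray}
A \emph{unit} problem has root time $0$ and constraints at times in $[0,1]$. The \emph{window} $(v,\delta)$ consists of the descendants of $v$ up to time $t(v)+\delta$, with the constraints located there. The substitution $x\mapsto\delta^{-r}x(t(v)+\delta\,.)$ turns a window into a unit problem. It preserves costs and turns $|.|_{v,\delta}$ into $|.|$. Plans are continued beyond the times of interest by setting $x^{(r)}=0$.

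\begin{proposition}\label{prop}\
\begin{itemize}
\item[(a):] There exists $\gamma_0(d,r)$ such that every $2^n$-feasible problem has a solution of cost at most $\gamma_0$.
\item[(b):] For each $\epsilon>0$ there exists $k_0(d,r,\epsilon)$ such that every $k_0$-feasible problem has a solution of cost at most $\sqrt d+\epsilon$.
\end{itemize}
\end{proposition}

\noindent{\bf Comment.} The proposition, which is proved in Section 3, implies the following \emph{supplement}. Suppose the plans witnessing feasibility all have initial jet $P$, or all lie within $\mu$ of a plan $y$ on an initial time interval, or both. Then the solution can be chosen with the same properties. To see this, add the constraints $|x(v)-y(v)|\le\mu$ and, after prolonging the tree backwards by a segment, the constraints $x=P$ on that segment. The proposition solves every finite subfamily, and the Arzel\`a--Ascoli theorem then solves the whole family.

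\medskip
We shall argue with sequences. All data may depend on a suppressed index $\nu$, and $o(1)$, $O(1)$ and limits refer to $\nu\to\infty$. In proving that a quantity is $o(1)$ we may pass to subsequences. A statement proved for all sequences holds uniformly over any family of instances that satisfy its hypotheses uniformly, since one can select a nearly worst instance for each $\nu$. A parameter is said to converge \emph{slowly} when its rate is chosen by a diagonal argument.

For plans in unit problems, $x\approx y$ means $\sup_{t(v)\le1}|J_vx-J_vy|\to0$. By the interpolation inequality for intermediate derivatives, this holds whenever $\|x-y\|=O(1)$ and $x-y\to0$ uniformly up to time $1$.

Three lemmas are needed. Their proofs are in the appendix.

\begin{lemma}\label{forecast}
For each $\eta>0$ there is an integer $q=q(d,\eta)$ with the following property. Take a tree with root time $0$ and a finite index set. For each set $S$ of at most $qk$ indices, take a measurable function $a_S$ from the tree to the unit ball of $\R^d$. Then there is one such function $a$ for which the following holds. Given a node $v$ with $t(v)\le1$ and a set $S$ with $|S|\le k$, there is $S'\supset S$ with $|S'|\le qk$ and
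\[
\Big|\int_{v_0}^w(a-a_{S'})\,dt\Big|\le\eta\quad\mbox{for all $w$ between $v_0$ and $v$.}
\]
\end{lemma}

\begin{lemma}\label{switch}
Let $x,z$ be plans of cost at most $\gamma=O(1)$, with $|J_vx-J_vz|_{v,1}\to0$. Then there is a pointwise convex combination of $x$ and $z$, of cost at most $\gamma+o(1)$, which differs from $x$ only after $v$ and equals $z$ on the descendants of $v$ from time $t(v)+o(1)$ onwards.
\end{lemma}

\begin{lemma}\label{repair}
Fix $\gamma,\sigma>0$ and a finite set $Z\subset[0,1]$. In a unit problem, let $y$ be a plan of cost at most $\gamma+o(1)$ which violates constraints only at times within $o(1)$ of $Z$. Suppose that, uniformly for $t(v)\le1$, the window $(v,\sigma)$ has a solution $z_v$ with $\|z_v\|\le\gamma+o(1)$ and $|J_vz_v-J_vy|=o(1)$. Then there is a solution $x\approx y$ of cost at most $\gamma+o(1)$. Its initial jet is that of $y$ or that of $z_{v_0}$.
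\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm}, (a) and (b).} Scaling time and position reduces us to $T=\alpha=1$. The new Lipschitz constant depends only on $L,T$ and $r$, and it is zero if $L=0$. This accounts for the last assertion of the theorem.

Take $0\le T'<\min\{1,\bar u^1_k\}$. For each $S$ with $|S|\le k$, choose a closed loop policy ensuring $\tau_S>T'$, and write $x_S(t;b)$ for the resulting position. Let $K_j(t,b)$ be the convex hull of the points $x_S(t;b)$ with $j\in S$. This set is compact. By (H2), its points avoid $\T_j$ when $t\le T'$. So it suffices to find controls $a_b$, one for each $b(.)$, which are bounded by $\gamma$, depend non-anticipatively on $b$, and give
\[
x(t;a_b,b)\in K_j(t,b)\quad\mbox{for all $j$, $b$ and $t\le T'$.}
\]
Give the ball of radius $\gamma$ in $L^\infty(0,T')$ its weak$^*$ topology. Trajectories depend continuously on controls in this ball, by Gronwall's inequality. Our conditions therefore define closed subsets of a compact product space, and it is enough to meet finitely many of them.

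These involve finitely many policies $b$. Form a tree by identifying two policies for as long as they agree a.e. We obtain a unit problem in which any set $S$ of at most $k$ constraints is satisfied by a trajectory $z_S$, issuing from the given initial state, whose control $a_S$ is a function on the tree bounded by $1$. We must find a solution from that state whose control is bounded by $\gamma$. Write $f[x]$ for the drift evaluated along $x$.

\smallskip\noindent
(a): Let $\bar x$ be the trajectory with zero control. By Gronwall's inequality, $\|z_S-\bar x\|$ is bounded in terms of $d,r,L$. Apply Proposition \ref{prop}(a) and its supplement to the problem translated by $-\bar x$. We obtain a solution $x$, with the given initial state, for which $\|x-\bar x\|$ is bounded in terms of $d,r,L$. So is its control $(x-\bar x)^{(r)}+f[\bar x]-f[x]$.

\smallskip\noindent
(b): Take a sequence of such problems with $k\to\infty$. It suffices to find solutions with controls bounded by $\sqrt d+o(1)$. Apply Lemma \ref{forecast} to the $a_S$, with $\eta\to0$ so slowly that $k/q\to\infty$. Let $y$ be the trajectory with the resulting control $a$. Now let $\bar x$ have the given initial state and $\bar x^{(r)}=f[y]$, so that $\|y-\bar x\|\le1$.

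Fix $\epsilon>0$, and let $S$ be a set of at most $k_0(d,r,\epsilon)$ constraints. By Gronwall's inequality, for each node $v$ with $t(v)\le 1$ there is $S'\supset S$ such that the states of $z_{S'}$ and $y$ at $v$ differ by $o(1)$. On the window $(v,\sigma)$ they differ by $O(\sigma)+o(1)$. For a small fixed $\sigma$, it follows that $z_{S'}-\bar x$ has cost at most $1+\epsilon$ on this window.

Along a subsequence the times of the constraints in $S$ converge. Apply Lemma \ref{repair} to these constraints alone, translated by $-\bar x$, with $Z$ the set of limits. We obtain, uniformly in $S$, a plan $\tilde z_S\approx y$ which satisfies $S$, has the given initial state, and obeys $\|\tilde z_S-\bar x\|\le1+2\epsilon$.

Proposition \ref{prop}(b) and its supplement now give a solution $x\approx y$, with the given initial state, such that $\|x-\bar x\|\le(1+2\epsilon)(\sqrt d+\epsilon)$. Its control is
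\[
(x-\bar x)^{(r)}+f[y]-f[x]=(x-\bar x)^{(r)}+o(1).
\]
Since $\epsilon$ is arbitrary, (b) follows. \hfill$\square$

\section{Constrained Plans on a Tree}

This section proves Proposition \ref{prop}. The nested sets $\Gamma_l$ below, and the idea of an induction on the number of directions in which they are large, come from \cite{FIL16,FS18}. What must be added is a way of carrying out the induction on a tree, for any $r$, without losing a constant at each stage. We use logarithmic cutoffs, as Fefferman did for nearly optimal extension \cite{F09}, and an averaging device akin to the shifting argument of \cite{HM85}. The only loss occurs when one coordinate of the position is prescribed, and each such coordinate adds $1$ to the square of the cost.

\subsection{Jets Compatible With Few Constraints}

For an integer $l\ge0$ define
\[
\Gamma_l(v):=\bigcap_{|S|\le(n+1)^l}\{J_vx\;|\;\|x\|\le1,\ x\mbox{ satisfies }S\}.
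\]
These sets are closed and convex, and they decrease with $l$. They can only grow when the problem is replaced by a window containing $v$. By Helly's theorem, they are nonempty if the problem is $(n+1)^{l+1}$-feasible.

In a sequence of unit problems, call $y$ a \emph{guide} if $\|y\|\le1$ and, for some $l\to\infty$, $J_vy$ is within $o(1)$ of $\Gamma_l(v)$, uniformly for $t(v)\le1$. We record three facts.

\smallskip\noindent
(G1): {\it Given $P\in\Gamma_{l+1}(v)$ and any node $w$, there is a plan $x$ with $\|x\|\le1$, $J_vx=P$ and $J_wx\in\Gamma_l(w)$.}

Indeed, consider the convex sets $\{J_wx\,|\,\|x\|\le1,\ J_vx=P,\ x\mbox{ satisfies }S\}$ with $|S|\le(n+1)^l$. Any $n+1$ of them meet, so all of them do. We say that $P$ has been \emph{transported} to $w$. Its displacement is bounded by (\ref{N2}).

\smallskip\noindent
(G2): {\it Let $P\in\Gamma_{l+l'}(v)$ with $l'\to\infty$. On any window $(v,\delta)$ there is a plan $y$ with $\|y\|\le1$ and $J_vy=P$, such that $J_wy$ is within $o(1)$ of $\Gamma_l(w)$ in $|.|_{v,\delta}$, uniformly over the nodes $w$ of the window.}

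Here $\Gamma_l$ refers to the whole problem. Take the plans witnessing $P\in\Gamma_{l+l'}(v)$, restrict them to the window and rescale. Apply Lemma \ref{forecast} to their $r$'th derivatives, with $k=(n+1)^{l+1}$ and with $\eta\to0$ so slowly that $q\le(n+1)^{l'-1}$. Put $y^{(r)}=a$. The ball of radius $C\eta$ about $J_wy$ meets the intersection of any $n+1$ of the sets defining $\Gamma_l(w)$. By Helly's theorem it meets $\Gamma_l(w)$.

\smallskip\noindent
(G3): {\it Let $y$ be a guide and fix $k$. Every set $S$ of at most $k$ constraints is satisfied by a plan $z_S\approx y$ of cost at most $1+o(1)$, uniformly in $S$.}

Pass to a subsequence along which the times in $S$ converge, and apply Lemma \ref{repair} to the constraints $S$. The plans $z_v$ are supplied by the definition of $\Gamma_l(v)$.

\smallskip
The \emph{width} of a $j$-simplex with vertices $P_0,\ldots,P_j\in V$, in a given norm, is the least norm of $\sum c_iP_i$ subject to $\sum c_i=0$ and $\sum|c_i|=1$. A point has width $+\infty$. When no norm is named we mean $|.|$. The following properties are immediate, the third because affinely dependent points have width zero.
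\begin{itemize}
\item[(W1):] Moving each vertex by at most $\rho$ changes the width by at most $\rho$.
\item[(W2):] A $j$-simplex of width $\kappa$ contains every point of its affine hull within $\kappa/(j+1)$ of its barycentre.
\item[(W3):] A $(j+1)$-simplex of width $\kappa$ has a vertex at distance at least $\kappa$ from any given $j$-dimensional affine subspace.
\end{itemize}

\subsection{Proof of Proposition \ref{prop}(b)}

We use induction on $d$, the case $d=0$ being trivial with $k_0=1$. Assume the result, and hence its supplement, in dimension $d-1$. Let $\kappa_0=C+1$, with $C$ as in (\ref{N2}). Consider the following assertions about sequences of unit problems, in which $l\to\infty$.
\begin{itemize}
\item[$(A_j)$:] If $\Gamma_l(v_0)$ contains a $j$-simplex whose width tends to infinity, then there is a solution of cost at most $\sqrt d+o(1)$ whose initial jet is within $o(1)$ of the barycentre.
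\item[$(B_j)$:] If $y$ is a guide, and $\Gamma_l(v_0)$ contains a $j$-simplex of width at least $\kappa_0$ whose vertices are within $O(1)$ of $J_{v_0}y$, then there is a solution $x\approx y$ of cost at most $\sqrt d+o(1)$.
\end{itemize}
We shall prove $(A_n)$ and the implications
\[
(A_n)\Rightarrow(B_n)\Rightarrow(A_{n-1})\Rightarrow\cdots\Rightarrow(B_1)\Rightarrow(A_0).
\]
This is enough. In a sequence of $k$-feasible problems with $k\to\infty$, rescaled to be unit problems, $\Gamma_l(v_0)$ is nonempty for some $l\to\infty$. So $(A_0)$ provides solutions of cost at most $\sqrt d+o(1)$.

\medskip\noindent
{\bf Step 1: $(A_n)$ holds.} Assume the hypothesis of $(A_j)$, for any $j$. Subtracting a polynomial, we may suppose that the barycentre is $0$. Transport the vertices to each node $v$ with $t(v)\le1$. This gives a simplex $\Sigma_v\subset\Gamma_{l-1}(v)$, with affine hull $H_v$ and barycentre $P_v$, where $|P_v|\le C$. By (W1) its width tends to infinity, uniformly in $v$. By (W2), for every fixed $M$ and all large $\nu$,
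\begin{equation}\label{flat}
\{Q\in H_v\;|\;|Q|\le M\}\subset\Gamma_{l-1}(v)\quad\mbox{whenever }t(v)\le1.
\end{equation}
If $j=n$ then $H_v=V$. So $0\in\Gamma_{l-1}(v)$ for all these $v$, and $x=0$ is a solution.

\medskip\noindent
{\bf Step 2: following a guide that is well centred.} Let $j\ge1$ and assume $(A_j)$. We prove the conclusion of $(B_j)$ for a guide $y$ with the following property:
\begin{itemize}
\item[$(*)$] Uniformly for $t(v)\le1$, $\Gamma_l(v)$ contains a $j$-simplex whose width tends to infinity and whose barycentre is within $o(1)$ of $J_vy$.
\end{itemize}
We may suppose that $J_{v_0}y=0$. Some vertex $R$ of the simplex at the root has $\rho:=|R|\to\infty$. Along a subsequence, $R/\rho$ converges to a nonzero polynomial $p$. Let $Z$ be the finite set of zeros of $p$ in $[0,1]$.

Fix $\epsilon\in(0,1/4)$ and let $k=k_0(d-1,r,\epsilon)$. The times in $[0,1]$ at distance at least $\epsilon$ from $Z$ can be covered by the relative interiors of finitely many compact intervals $I\subset[0,1]$, each having a unit vector $e$ such that
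\[
e\cdot p>0\quad\mbox{and}\quad|\pi p|\le\epsilon\,e\cdot p\quad\mbox{on }I.
\]
Here $\pi$ is the orthogonal projection onto $e^\perp$. Fix such an interval.

For $|S|\le k$, take $z_S$ from (G3), and choose $\mu\to0$ with $|z_S-y|\le\mu$ up to time $1$ for all such $S$. Take also a plan $z'_S$ of cost at most $1$ which satisfies $S$ and has initial jet $R$. Then $D:=(z'_S-z_S)/\rho$ converges to $p$, together with its first $r$ derivatives, uniformly up to time $1$. At nodes with time in $I$ put
\[
s:=e\cdot(y-z_S)+\mu,\qquad z:=z_S+s\,\frac{D}{e\cdot D}.
\]
Since $0\le s\le2\mu$, the function $z$ is a pointwise convex combination of $z_S$ and $z'_S$ for large $\nu$. So it satisfies $S$. By construction $e\cdot z=e\cdot y+\mu$. The derivatives of $s$ of order less than $r$ are $o(1)$, and $|s^{(r)}|\le2+o(1)$. The derivatives of $D/(e\cdot D)$ up to order $r$ are bounded. The Leibniz rule therefore gives, for large $\nu$,
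\[
|(\pi z)^{(r)}|\le1+3\epsilon,\qquad|\pi z-\pi y|\le2\mu .
\]

The nodes with time in $I$ form a disjoint union of windows. On each of them consider the problem in $e^\perp$ obtained by replacing every constraint $x(v)\in K$ by
\[
\tilde x(v)+(e\cdot y(v)+\mu)e\in K .
\]
The plans $\pi z$ satisfy any $k$ of these constraints. By the induction hypothesis and its supplement, there is a solution $\tilde x$ within $2\mu$ of $\pi y$, of cost at most $(1+3\epsilon)(\sqrt{d-1}+\epsilon)$. Then $x_I:=\tilde x+(e\cdot y+\mu)e$ satisfies all the constraints with times in $I$. By orthogonality,
\begin{equation}\label{pyth}
\|x_I\|^2\le1+(1+3\epsilon)^2(\sqrt{d-1}+\epsilon)^2 .
\end{equation}
By interpolation, the derivatives of $x_I-y$ of order less than $r$ are $o(1)$.

Choose fixed smooth functions $\chi_I\ge0$ on $[0,1]$, supported in the relative interiors of the intervals, whose sum is at most $1$ and equals $1$ at distance $\epsilon$ or more from $Z$. The plan $y':=y+\sum_I\chi_I(x_I-y)$ satisfies all the constraints at those times. Also $y'\approx y$, and $y'$ obeys the bound (\ref{pyth}) up to $o(1)$.

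Now let $\epsilon\to0$ slowly. We obtain $y'\approx y$, of cost at most $\sqrt d+o(1)$, which violates constraints only within $o(1)$ of $Z$. By $(*)$, assertion $(A_j)$ applies to each window $(v,1)$ and supplies the plans $z_v$ required by Lemma \ref{repair}. That lemma gives the desired solution.

\medskip\noindent
{\bf Step 3: $(A_j)$ implies $(B_j)$, for $j\ge1$.} By (G2), there are guides $y_0,\ldots,y_j$ whose initial jets are the vertices of the given simplex. By (W1) and the choice of $\kappa_0$, their jets at any node $v$ with $t(v)\le1$ form a simplex of width at least $1$. After decreasing $l$, still with $l\to\infty$, choose $Q(v),Q_i(v)\in\Gamma_l(v)$ within $\eta$ of $J_vy,J_vy_i$ respectively, where $\eta\to0$. Choose $\tau\to0$, the reciprocal of an integer, with $\eta=o(\tau^r)$. Put $\theta=\sqrt\tau$ and
\[
\hat y:=(1-\theta)y+\frac{\theta}{j+1}\sum_{i=0}^jy_i .
\]
Then $\|\hat y\|\le1$ and $\hat y\approx y$. The points $(1-\theta)Q(v)+\theta Q_i(v)$ form a simplex in $\Gamma_l(v)$, of width at least $\theta/2$, whose barycentre is within $\eta$ of $J_v\hat y$.

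In the norm of a window of length $2\tau$, this width is at least $c\theta/\tau\to\infty$, and this distance is at most $C\eta/\tau^r\to0$. So $\hat y$ has property $(*)$ in each rescaled window over $[i\tau,(i+2)\tau]\subset[0,1]$. Step 2 gives solutions on these windows, of cost at most $\sqrt d+o(1)$. Their derivatives of order $i'<r$ differ from those of $\hat y$ by $o(\tau^{r-i'})$. Join them by a partition of unity in time whose derivatives of order $i'$ are $O(\tau^{-i'})$. This adds $o(1)$ to the cost, and proves $(B_j)$.

\medskip\noindent
{\bf Step 4: $(B_{j+1})$ implies $(A_j)$, for $0\le j<n$.} We keep the notation $H_v$, $P_v$ of Step 1.

We may assume that $\Gamma_{l-1}(v)$ contains a ball about $P_v$, whose radius depends on $\nu$ but not on $v$. To arrange this, replace each constraint set by its closed $\rho$-neighbourhood, which allows a small polynomial to be added to any plan. Nothing is lost if $\rho=\rho_\nu$ is small enough. Indeed, by the Arzel\`a--Ascoli theorem, a solution of the enlarged problem with cost and initial jet bounded by $\sqrt d+1$ then yields a solution of the original one, with cost increased and initial jet moved by at most $1/\nu$.

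\smallskip\noindent
{\it Adding a direction.} We use the following observation twice. Fix $\kappa>0$ and let $\delta=O(1)$ and $l_*\le l-1$. Suppose that $R\in\Gamma_{l_*}(v)$ has $|R|=O(1)$ and lies at distance at least $\kappa$ from $H_v$ in $|.|_{v,\delta}$. Take any $Q\in H_v$ with $|Q|=O(1)$. Then, in the norm $|.|_{v,\delta}$,
\begin{equation}\label{cone}
\Gamma_{l_*}(v)\mbox{ contains a $(j+1)$-simplex of width $\ge\kappa/(4n)$ lying within $\kappa$ of $Q$.}
\end{equation}
To prove this, move $R$ towards $P_v$ until its distance from $H_v$ is exactly $\kappa$. Let $R'$ be a nearest point of $H_v$. Then $|R'|=O(1)$, by (\ref{N1}) and (\ref{N2}). Take an Auerbach basis $p_1,\ldots,p_j$ of the space parallel to $H_v$, that is, unit vectors with $|\sum c_ip_i|_{v,\delta}\ge\max|c_i|$. The vertices are
\[
Q,\qquad Q+\kappa p_i\quad(1\le i\le j),\qquad Q+\tfrac12(R-R')=\tfrac12R+\tfrac12(2Q-R').
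\]
They lie in $\Gamma_{l_*}(v)$, by (\ref{flat}) and convexity. The norm of $\kappa\sum c_ip_i+\frac{c'}2(R-R')$ is at least $\kappa|c'|/2$, and also at least $\kappa\max|c_i|-\kappa|c'|/2$. It is therefore at least $\frac\kappa2\max\{|c'|,|c_1|,\ldots,|c_j|\}$, which gives the stated width.

\smallskip\noindent
{\it The length scale.} Put $l_0=\lfloor l/2\rfloor$. Large constants $\kappa_1$ and $M$, depending only on $d$ and $r$, will be fixed in that order. For $t(v)\le1$, let $\delta_v$ be the value of $\delta$ at which the greatest $|.|_{v,\delta}$-distance from $H_v$ of a point of
\[
X_v:=\{R\in\Gamma_{l_0}(v)\;|\;|R|\le M\}
\]
equals $\kappa_1$. Since $j<n$ and $X_v$ contains a ball, (\ref{N1}) shows that $\delta_v$ is well defined. It also shows that $\delta_v=O(1)$, and that $\inf_v\delta_v>0$ for each $\nu$. Define
\[
h(v):=\sup_{t(w)\le1}\big(\delta_w-\tfrac12\dist(v,w)\big).
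\]
Then $\delta_v\le h(v)=O(1)$, and $h$ has Lipschitz constant $1/2$. We claim that each $R\in X_v$ has two properties:
\begin{itemize}
\item[(i):] $R$ is within $\kappa_1$ of $H_v$ in $|.|_{v,h(v)}$.
\item[(ii):] In $|.|_{v,2h(v)}$, the set $\Gamma_{l_0-1}(v)$ contains a $(j+1)$-simplex of width at least $\kappa_0$ lying within $O(1)$ of $R$.
\end{itemize}
Property (i) holds because $h(v)\ge\delta_v$. For (ii), choose $w$ with $\delta_w-\frac12\dist(v,w)\ge\frac12h(v)$. Then $\dist(v,w)\le2\delta_w$ and $h(v)\le2\delta_w$, so $|.|_{w,\delta_w}\le C|.|_{v,2h(v)}$. By (\ref{cone}), with $Q=P_w$, the set $\Gamma_{l_0}(w)$ contains a bounded $(j+1)$-simplex of width at least $\kappa_1/(4n)$ in $|.|_{w,\delta_w}$. Transport its vertices to $v$. The new simplex lies in $\Gamma_{l_0-1}(v)$, is bounded in $|.|$, and has width at least $c\kappa_1-C$ in $|.|_{v,2h(v)}$. Fix $\kappa_1$ so that this exceeds $4n\kappa_0$. By (W3), one vertex is at distance at least $4n\kappa_0$ from $H_v$. Now (ii) follows from (\ref{cone}), applied to this vertex, with $Q$ a point of $H_v$ nearest to $R$.

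\smallskip\noindent
{\it Local solutions.} Define \emph{stations} as follows. The root is the station of generation $0$. The successors of a station $v$ are its descendants at time $t(v)+h(v)$, provided this time is at most $1$. There are finitely many stations, and $\frac12h(v)\le h(w)\le\frac32h(v)$ for each successor $w$ of $v$.

Fix an integer $N$ and a phase $i\in\{1,\ldots,N\}$. Let $l'=\lfloor l/(4N)\rfloor$. We attach to each station a level $l_v$ and a jet $Q_v\in\Gamma_{l_v}(v)$, beginning with $l_{v_0}=l-1$ and $Q_{v_0}=0$. Given $Q_v$, (G2) provides a plan $y_v$ on the window $(v,2h(v))$ with $J_vy_v=Q_v$. For each successor $w$ it also provides a jet $Q'_w\in\Gamma_{l_v-l'}(w)$ with $|Q'_w-J_wy_v|_{v,2h(v)}=o(1)$.

If the generation of $w$ is not congruent to $i$ modulo $N$, put $Q_w=Q'_w$ and $l_w=l_v-l'$. Otherwise we \emph{reset}: let $Q_w$ be a point of $H_w$ nearest to $Q'_w$ in $|.|_{w,h(w)}$, and put $l_w=l-1$.

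We check by induction that this is legitimate. At most $N$ steps separate consecutive resets, so all levels are at least $l-1-Nl'\ge l_0$. By (\ref{N1}) and (\ref{N2}), $|Q'_w-Q_v|\le Ch(v)$. If $|Q'_w|\le M$, property (i) gives $|Q_w-Q'_w|\le C\kappa_1h(v)$. The numbers $h(v)$ along the path to $w$ sum to $t(w)$. Fixing $M\ge C(1+\kappa_1)$, we obtain $|Q'_w|,|Q_w|\le Mt(w)\le M$. So (\ref{flat}) gives $Q_w\in\Gamma_{l-1}(w)$ at each reset, and $Q_v\in X_v$ at every station.

In the rescaled window $(v,2h(v))$ the plan $y_v$ is a guide, and by (ii) assertion $(B_{j+1})$ applies. We obtain a solution $x_v$ on this window, of cost at most $\sqrt d+o(1)$, whose jets are within $o(1)$ of those of $y_v$ in $|.|_{v,2h(v)}$. These estimates are uniform over the stations.

\smallskip\noindent
{\it Joining and averaging.} For each successor $w$ of $v$, pass from $x_v$ to $x_w$ within the window $(w,h(w)/2)$, on which both are solutions. If there is no reset at $w$, then $|J_wx_v-J_wx_w|_{w,h(w)}=o(1)$. Lemma \ref{switch}, rescaled, makes the passage at an extra cost $o(1)$. At a reset this difference is at most $\kappa_1+o(1)$, and an ordinary cutoff makes the passage with cost at most $C$, independently of $N$.

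We now have a solution of the whole problem for each of the $N$ phases, with initial jet $o(1)$. The windows $(w,h(w)/2)$ are disjoint, and each is used for a reset in exactly one phase. The average of the $N$ solutions is therefore a solution of cost at most
\[
\sqrt d+o(1)+C/N .
\]
Letting $N\to\infty$ slowly proves $(A_j)$, and completes the proof of Proposition \ref{prop}(b). \hfill$\square$

\subsection{Proof of Proposition \ref{prop}(a)}

We adapt to trees the clustering argument of \cite{BM07,JLO,S08}. Let $k>2^n$, and take $k$ constraints, any $k-1$ of which can be satisfied at cost at most $1$. We show that all $k$ can be satisfied at a cost depending only on $d,r,k$. Repeating this up to $k=k_0(d,r,1)$, and then using (b), proves (a).

Measure distances between constraints by their nodes. A set of between $2$ and $k$ constraints, of diameter $\rho$, can be split into two nonempty parts at distance at least $\rho/k$. Let $Y_0$ be the given set. For $i=1,\ldots,n+1$, split $Y_{i-1}$ in this way into $G_i$ and $Y_i$, with $|Y_i|\ge|G_i|$, and let $\rho_i$ be the diameter of $Y_{i-1}$. This is possible because $|Y_i|>2^{n-i}$ for $i\le n$. Put $G_{n+2}=Y_{n+1}$ and $\rho_{n+2}=\rho_{n+1}$, and let $v$ be the node of a constraint in $G_{n+2}$. Each $G_i$ lies within $\rho_i$ of $v$, and at distance at least $\rho_i/k$ from the other groups.

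Any $n+1$ of the $n+2$ convex sets $\{J_vx\,|\,\|x\|\le1,\ x\mbox{ satisfies }G_i\}$ meet. By Helly's theorem there are plans $x_i$, of cost at most $1$ and satisfying $G_i$, with a common jet $P$ at $v$.

If $\rho_i=0$, put $\chi_i=0$. Otherwise let $\delta=\rho_i/(3k)$, and prolong the tree backwards by a half line. Take the indicator function of the $\delta$-neighbourhood of $G_i$, and average it with a smooth kernel over the ancestors of each node within distance $\delta$. The result $\chi_i$ is well defined on the tree. It equals $1$ on $G_i$, vanishes at distance more than $2\delta$ from $G_i$, and has $s$'th derivative at most $C\delta^{-s}$ along branches, for $s\le r$. Put
\[
x:=P+\sum_i\chi_i(x_i-P).
\]
Then $x=x_i$ at the nodes of $G_i$. This includes the case $\rho_i=0$, in which those nodes are $v$. By (\ref{N2}), the $s$'th derivative of $x_i-P$ is at most $C\rho_i^{r-s}$ on the support of $\chi_i$. Hence $\|x\|\le Ck^r$. \hfill$\square$

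\section{Pursuit Evasion Games}

General accounts of pursuit and evasion are given in \cite{I65,KS88}. Already on a line, and with only two pursuers, inertia leads to intricate solutions \cite{G12}. We first apply Theorem \ref{thm} to pursuit on a line. We then construct the games that prove part (c).

\subsection{A Game With Pursuers on Both Sides of the Evader}

Let the evader and $m$ pursuers move on a line according to
\[
\ddot x=-\psi_0(\dot x)+a,\quad|a|\le\alpha,\qquad
\ddot x_j=-\psi_j(\dot x_j)+b_j,\quad|b_j|\le\beta_j ,
\]
with Lipschitz damping functions $\psi_j$. Capture occurs when $|x-x_j|\le\rho_j$ for some $j$, where $\rho_j\ge0$. This includes the model of \cite[Section 3.2]{FV}, in which all the pursuers start behind the evader and have greater thrust. We impose neither restriction.

Fix an initial state outside the targets. By continuity, entry times are unchanged if the $j$'th target is replaced by $\{x\le x_j+\rho_j\}$ for a pursuer starting behind, and by $\{x\ge x_j-\rho_j\}$ for one starting ahead. Then (H1) and (H2) hold with $d=1$ and $r=2$. So (\ref{main}) holds with $k=4$ and some constant $\gamma$. Moreover, for each $\epsilon>0$ there is $k$ such that
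\[
\min\{T,\ \bar u_k^{\alpha/(1+\epsilon)}\}\ \le\ u^\alpha\ \le\ \bar u_k^\alpha .
\]
Here $k$ depends only on $\epsilon$, $T$ and the Lipschitz constant of $\psi_0$. Thus, up to time $T$, whatever a team of any size gains over its best $k$ members is cancelled by raising the evader's thrust by the fraction $\epsilon$. For an undamped evader this holds without a time limit.

\subsection{Problems on Trees as Games}

To prove Theorem \ref{thm}(c) for a pair $(k,\gamma)$, it suffices to find a problem with this property:
\begin{itemize}
\item[(N):] Starting from the zero jet, any $k$ constraints can be satisfied at cost at most $1$, but there is no solution of cost at most $\gamma$.
\end{itemize}
Indeed, shift and rescale such a problem so that its root time is $0$ and its constraints occur before $T$. By compactness, there is $\rho>0$ such that no plan of cost at most $\gamma$, starting from the zero jet, comes within $\rho$ of all the constraint sets.

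For a branch $\omega$, let $b_\omega(t)$ be the vector listing the length of each edge of the tree traversed by $\omega$ up to time $\min\{t,T\}$. For $0\le t\le T$, two of these Lipschitz functions agree on $[0,t]$ exactly when the branches do. Let $B$ be a cube containing their values. Give the $b$-player the state $(s,(\zeta_\omega)_\omega)$, with
\[
\dot s=1,\qquad\dot\zeta_\omega=|b-b_\omega(s)| .
\]
Take $f=0$ and the zero initial state. For each constraint $x(v)\in K$, choose a branch $\omega$ through $v$ and define the target
\[
\{s=t(v),\ \ \zeta_\omega=0,\ \ \dist(x,K)\ge\rho\}.
\]
Hypotheses (H1) and (H2) hold. A plan defines a closed loop policy: follow the plan along $\omega$ for as long as $b$ agrees with some $b_\omega$, and use zero control afterwards. Hence $\bar u^1_k=\infty$. Conversely, the responses of a closed loop policy to the $b_\omega$ form a plan. Hence $u^\gamma<T$.

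\subsection{A Game With No Decomposition of Order Less Than $2^n$}

For $P\in V$, let $\ell_1(P),\ldots,\ell_n(P)$ be its derivatives at time $0$. We list those of the first coordinate in increasing order, then those of the second, and so on. Put $\ell_{n+1}=0$. Let $P_1,\ldots,P_n$ be the dual basis, and $V_j$ the span of $P_j,\ldots,P_n$, with $V_{n+1}=\{0\}$. Each passage from $\ell_j$ to $\ell_{j+1}$ below doubles the number of constraints.

\begin{proposition}\label{doubling}
Take $1\le j\le n+1$ and $M\ge1$. For all small $\tau>0$ there is a problem with root time $-\tau$ and $2^{j-1}$ constraints, at times at most $\tau$, such that for $|P|\le M$:
\begin{itemize}
\item[(a):] If a solution of cost at most $M$ has initial jet $P$, then $\ell_j(P)\ge1$.
\item[(b):] If $P\in V_j$, every proper subset of the constraints is satisfied by a plan of cost at most $1/M$ with initial jet $P$. So is the whole set, if in addition $\ell_j(P)\ge2^j$.
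\end{itemize}
\end{proposition}

\noindent{\bf Comment.} Taking $j=n+1$, $P=0$ and $M\ge\gamma$ gives (N) for every $k<2^n$ and every $\gamma$.

\medskip\noindent
{\bf Proof.} For $j=1$, use the single constraint $x_1(0)\ge2$. Assume the result for some $j\le n$. Fix $M$, and fix $\tau$ with $M\tau$ small. Suppose $\ell_j$ is the derivative of order $r-s$ of coordinate $i$, and write $e_i$ for the $i$'th unit vector. Let $\delta\to0$ and $\eta=\delta^{s-1/4}$. Define
\[
(Ux)(t):=\left\{
\begin{array}{ll}
x(t+\eta)&\mbox{if }s\ge2,\\[2pt]
x(t)+\eta\,\dfrac{t^{r-1}}{(r-1)!}\,x_{i+1}(t)\,e_i&\mbox{if }s=1\mbox{ and }j<n,\\[6pt]
x(t)&\mbox{if }j=n.
\end{array}\right.
\]
Take the problem for $j$ with parameters $M'=\eta^{-2}$ and $\tau'<\delta/2$. The new tree has a trunk from $-\tau$ to $-\delta$, where it forks. Attach to the first limb a copy of that problem, imposed on $Ux/\eta$ (and so delayed by $\eta$ if $s\ge2$). Attach to the second limb a copy imposed on $-x/\eta$. This gives $2^j$ convex constraints on the position.

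\smallskip\noindent
(a): Let $x$ be a solution of cost at most $M$ with initial jet $P$, and let $Q$ be its jet at the fork. Let $Q^+$ and $Q^-$ be the jets of $Ux$ and $x$ at the roots of the first and second copies respectively. Since $\delta^s=o(\eta)$, Taylor's formula gives
\[
\ell_j(Q^+)=\ell_j(Q)+\eta\,\ell_{j+1}(Q)+o(\eta),\qquad\ell_j(Q^-)=\ell_j(Q)+o(\eta).
\]
The costs and jets of $Ux/\eta$ and $-x/\eta$ are $O(1/\eta)$, hence at most $M'$. So $\ell_j(Q^+)\ge\eta$ and $\ell_j(Q^-)\le-\eta$. It follows that $\ell_{j+1}(Q)\ge2-o(1)$. Since $|Q-P|\le CM\tau$, we obtain $\ell_{j+1}(P)\ge1$.

\smallskip\noindent
(b): Let $P\in V_{j+1}$ and let $\theta$ be a bounded real parameter. Along the trunk, pass from $P$ to $Q:=P+\theta\eta P_j$ at cost $o(1)$. On the second limb follow $Q$. The second copy is then entered with the jet $-Q/\eta\in V_j$, on which $\ell_j$ equals $-\theta$.

For the first limb, we claim that there is a bounded $\tilde Q\in V_j$ with
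\[
\ell_j(\tilde Q)=\eta(\theta+\ell_{j+1}(P)),\qquad
(UQ-\tilde Q)^{(q)}=o(\delta^{r-q})\ \mbox{ on }[-\delta,\delta],\quad0\le q\le r .
\]
If $s=1$, take $\tilde Q=Q+\eta\,\ell_{j+1}(P)P_j$. The difference is $\eta t^r$ times a bounded polynomial. If $s\ge2$, obtain $\tilde Q$ by correcting the values of $\ell_1,\ldots,\ell_j$ on the polynomial $UQ$. Its coordinates before the $i$'th already vanish. For $0\le q\le r-s$, the correction to $\ell_{j-q}$ is $O(\eta^{\max\{2,q+1\}})=o(\delta^{s+q})$. This proves the claim.

A cutoff on $[-3\delta/4,-\delta/2]$ now takes $Ux$ from $UQ$ to $\tilde Q$ at cost $o(1)$. The first copy is entered with a jet in $V_j$ on which $\ell_j$ equals $\theta+\ell_{j+1}(P)$. Continue in both copies with the plans given by the induction hypothesis. Inverting $U$ adds $O(\eta)$ to the cost, so $x$ has cost $o(1)$.

With $\theta=2^j-\ell_{j+1}(P)$ we can satisfy all of the first copy and any proper part of the second. With $\theta=-2^j$ we can satisfy all of the second and any proper part of the first, and all of both if $\ell_{j+1}(P)\ge2^{j+1}$. The estimates are uniform in $P$, so a small $\delta$ completes the induction. \hfill$\square$

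\subsection{A Game Requiring the Factor $\sqrt d$}

Finally, we obtain (N) for arbitrary $k$ and $\gamma<\sqrt d$. One branch is enough. We force each coordinate to oscillate with full thrust, on its own time scale.

Let $E$ be a scalar function of period $1$ with $|E^{(r)}|=1$ a.e., obtained by integrating a square wave $r$ times. Fix $\epsilon\in(0,1)$. There is an integer $q$ such that any scalar function $F$ on $[0,1]$, with $|F^{(r)}|\le\sqrt d$ and $F=E$ at the multiples of $1/q$, satisfies $\int_0^1|F^{(r)}|^2\ge1-\epsilon$. Otherwise a sequence of counterexamples would converge to $E$, contradicting weak lower semicontinuity of the $L^2$ norm.

Let $\delta_1,\ldots,\delta_d$ be reciprocals of integers, tending to zero in such a way that $\sqrt{\delta_{i-1}}=o(\delta_i^r)$. Put $E_i(t)=\delta_i^rE(t/\delta_i)$. On the branch $[0,\infty)$ impose the constraints
\[
x_i(t)=E_i(t),\qquad t\in[1,2]\cap(\delta_i/q)\mathbb{Z},\quad i=1,\ldots,d .
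\]
A solution of cost at most $\sqrt d$ has $\int_1^2|x_i^{(r)}|^2\ge1-\epsilon$ for each $i$. So every solution has cost at least $\sqrt{d(1-\epsilon)}$.

Now select any $k$ constraints. Take a cutoff $\chi_i$, with values in $[0,1]$, which equals $1$ at the selected times for coordinate $i$. It can be supported in a set $F_i\subset(0,3)$ of measure $O(\sqrt{\delta_i})$, with $s$'th derivative $O(\delta_i^{-s/2})$. Then $\chi_iE_i$ has zero initial jet and cost at most $1+o(1)$. Set its $r$'th derivative to zero on $F_1\cup\ldots\cup F_{i-1}$, keeping the initial jet. This changes its values on $[0,3]$ by $o(\delta_i^r)$. Restore the selected values by adding bump functions of width $\delta_i/q$, at cost $o(1)$, and call the result $x_i$.

At each time, all but at most one of the $x_i^{(r)}$ are $o(1)$. So $x$ satisfies the selected constraints with cost at most $1+o(1)$, uniformly over the selection. Dividing all the data by $1+\epsilon$ gives (N) for every $\gamma<\sqrt{d(1-\epsilon)}/(1+\epsilon)$. This completes the proof of Theorem \ref{thm}. \hfill$\square$

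\section*{Appendix: Proofs of Lemmas \ref{forecast}, \ref{switch} and \ref{repair}}

{\bf Proof of Lemma \ref{forecast}.} Call a collection of sets of indices \emph{$k$-complete} if every set of at most $k$ indices lies in one of its members. If an $Mk$-complete collection is divided into $M$ classes, some class is $k$-complete. Otherwise each class would fail for some set, and the union of these $M$ sets would lie in no member of the collection.

Take an integer $N\ge4/\eta$. Divide the unit ball into $M$ cells of diameter at most $1/N$, and put $q=M^N$. We attach an $M^{N-i}k$-complete collection to each node at time $i/N$, for $0\le i\le N$. At the root take all the sets of at most $qk$ indices. Let $v$ have time $i/N$, and let $v'$ be its ancestor at time $(i-1)/N$. Divide the collection at $v'$ according to the cell containing the mean of $a_S$ between $v'$ and $v$. Keep an $M^{N-i}k$-complete class, and let $c(v)$ be a point of its cell.

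Put $a=0$ up to time $1/N$. Put $a=c(v)$ on the descendants of $v$ with times in $(i/N,(i+1)/N]$, and $a=0$ at the remaining nodes. Given a node and a set $S$, take a descendant of the node at time $1$, and a member $S'\supset S$ of the collection there. Along this branch, the mean of $a_{S'}$ on each grid interval is within $1/N$ of the value of $a$ on the next. So the two integrals differ by at most $2/N$ at grid times, and by at most $4/N$ at all times up to $1$. \hfill$\square$

\medskip\noindent
{\bf Proof of Lemma \ref{switch}.} Choose $\lambda\to\infty$ with $|J_vx-J_vz|_{v,1}\le e^{-2r\lambda}$. Fix a smooth $\psi:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. After $v$, put $s=t-t(v)$ and $\chi=\psi(-\lambda^{-1}\log s)$. Elsewhere put $\chi=0$. The function $\chi$ varies only for $e^{-2\lambda}\le s\le e^{-\lambda}$. In this range, for $1\le i\le r$,
\[
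|\chi^{(i)}|\le C\lambda^{-1}s^{-i},\qquad|(z-x)^{(r-i)}|\le C(1+\gamma)s^i .
\]
By the Leibniz rule, $x+\chi(z-x)$ has cost at most $\gamma+C(1+\gamma)/\lambda$. \hfill$\square$

\medskip\noindent
{\bf Proof of Lemma \ref{repair}.} Let $\delta\to0$ slowly, and treat each $t_*\in Z$ as follows. If $t_*>0$, use Lemma \ref{switch} to pass from $y$ to $z_v$ at every node $v$ with time $t_*-\delta$. The duration of this passage does not depend on $\delta$. So we can arrange that it ends before the violated constraints near $t_*$, and that these all precede $t_*+\delta$. If $t_*=0$, simply begin with $z_{v_0}$.

At time $t_*+\delta$ the jets of $z_v$ and $y$ still differ by $o(1)$, because the costs are bounded. Use Lemma \ref{switch} at each node with this time to return to $y$. During each passage both plans satisfy the constraints, and hence so does their convex combination. The result is a solution of cost at most $\gamma+o(1)$. It differs from $y$ only on $|Z|$ time intervals of length $o(1)$, at the start of which the jets differ by $o(1)$. Hence $x\approx y$. \hfill$\square$

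\end{document}
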